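# Rescaling by signs: Chubanov's method without Basic Procedure for homogeneous feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Basic Procedure can be removed from Chubanov's method for finding a positive solution of $Ax=0$. It suffices to project the all-one vector onto the null space of $A$, to divide by $1+\eta$ the columns at which the projection is not positive, and to repeat. This rule uses only signs and stores only the column scales. With $\eta=1/(1600n^2)$ it solves every feasible system with an integer $m\times n$ matrix of bit size $L$ in $O(n^3L+n^5)$ iterations. A small step is necessary: for each $\eta\in(0,1]$ the rule cycles on a feasible real instance with $O(\eta^{-2})$ variables.

If one redundant variable is added and $\eta$ is of order $1/(nL)$, the violated column may be chosen arbitrarily. A second sign rule needs $O(n^2L)$ iterations. A variant with an auxiliary vector and a ratio test needs $O(mn^2L)$ arithmetic operations. This improves on the rescaling methods known to us, but not on the fastest interior-point methods. The iteration bounds extend to semidefinite systems, with a condition measure in place of $nL$.

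**Keywords:** homogeneous linear systems, Chubanov's method, rescaling, reweighted least squares, polynomial-time algorithm

## 1 Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m$ and bit size $L$. Our subject is the problem

$$\text{find } x\in\mathbf R^n \text{ such that } Ax=0,\ x>0. \tag{1}$$

Chubanov's method [3] for (1) has two layers. The Basic Procedure (BP) modifies an auxiliary vector until its projection onto the null space of $A$ settles the problem or certifies a cut $x_k\le\frac12$ for the solutions in the unit cube. The Main Algorithm then halves column $k$. The method needs $O(n^4L)$ arithmetic operations.

Much later work concerns the BP. Roos [16] found sharper cuts. Peña and Soheili [15] and Lourenço et al. [12] treated symmetric cones. Zhang and Roos [18] used the Mirror-Prox method as BP, obtained the bound $O(n^{4.5}L)$, and asked whether a further factor $n$ can be saved. Dadush, Végh and Zambelli [5] reached $O((m^3n+mn^2)L)$ with a different rescaling.

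In the experiments of [18] few BP iterations are spent per cut. This suggests asking whether a BP is needed at all. Consider the following rule, in which no cut is ever certified.

> **Rule (S).** Project the all-one vector onto the null space of $A$. If the projection is positive, stop. Otherwise divide by $1+\eta$ each column of $A$ whose entry in the projection is $\le0$, and repeat.

Our main result is that (S) is a polynomial-time algorithm for $\eta=1/(1600n^2)$. A single step may well rescale a wrong column. The point of the proof is that over a long run these errors grow much more slowly than the progress.

The table lists our bounds for feasible problems. The condition measure $\Phi$ is defined in Section 2, and $\Phi=O(nL)$ for problem (1).

| Method | Information used | Step $\eta$ | Iterations | Theorem |
|---|---|---|---|---|
| Rule (S) | signs | $1/(1600n^2)$ | $O(n^2\Phi+n^5)$ | 5.1 |
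| One extra variable | any violated index | $1/(100(\Phi+n))$ | $O((\Phi+n)^2)$ | 7.2 |
| One extra variable, also rescaled | signs | $1/(2000n)$ | $O(n(\Phi+n))$ | 8.3 |
| Ratio test | values, auxiliary vector | $\pm\frac12$ | $18\Phi$ | 9.1 |

The results hold for any subspace. For example, let $a_1,\dots,a_n$ be unit vectors and suppose $a_j^T\xi\ge\rho>0$ for all $j$ and some unit vector $\xi$. Rule (S) then reads: minimize $\sum_j(w_ja_j^T\xi-1)^2$ over $\xi$, and multiply $w_j$ by $1+\eta$ wherever $a_j^T\xi\le0$. Here $\Phi\le n\ln(1/\rho)$, so the number of rounds is logarithmic in $1/\rho$. The perceptron bound [14] is $1/\rho^2$.

Solving inequalities by repeated least squares is an old idea [8, 11]. The multiplicative reweighting methods in [2, 6] use the sizes of the residuals, and their bounds are polynomial in the inverse accuracy. Karmarkar's method [10] and the ellipsoid method in the form of Burrell and Todd [1] are polynomial and use weighted projections, but their updates depend on numerical values. Clarkson's reweighting [4] only asks which constraints are violated, but it solves a linear program in each round. The perceptron BP in [15] also needs only a violated index, but it works with an auxiliary vector and separate rescaling phases. We know of no earlier polynomial bound for a rule that projects a fixed vector and reacts only to signs.

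Our proofs borrow three classical ideas. These are the bounded growth of the norm in the perceptron proof [14], the comparison with a fixed point of reference as in the relaxation method [13], and Karmarkar's potential [10]. Section 9 also uses the delayed updating of scale factors from [10, 7, 17].

The ratio test variant needs $O(n^3L)$ operations, which is below the $O(n^{3.5}L)$ hoped for in [18]. We do not improve the best running time for linear optimization. The bound $O(n^3L)$ is that of Gonzaga [7] and Vaidya [17], and the recent method of Jiang, Kyng and Zöcklein [9] works in matrix multiplication time.

Section 2 fixes the notation, and Section 3 describes one rescaling. In Section 4 we show that a long run of sign steps generates a valid cut. The main theorem follows in Section 5, and the cycling example in Section 6. Sections 7–9 deal with the three variants, and Section 10 lists some open points.

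## 2 Preliminaries

We treat linear and semidefinite systems together. Let $E$ be the space of symmetric $n\times n$ matrices with a fixed block diagonal pattern. We write $\langle x,y\rangle=\operatorname{tr}(xy)$ and $\|x\|^2=\langle x,x\rangle$, and denote the identity matrix by $\mathbf 1$. The relations $x\ge0$ and $x>0$ mean positive semidefinite and positive definite. The spectral decomposition gives $x=x^+-x^-$ with $x^+,x^-\ge0$ and $x^+x^-=0$.

If all blocks have size one, then $E=\mathbf R^n$, products are entrywise, $\operatorname{tr}x=\sum_jx_j$ and $\det x=\prod_jx_j$. A reader interested only in (1) may assume this throughout.

For a subspace $\mathcal L\subseteq E$, the orthogonal projection of $y$ onto $\mathcal L$ is denoted by $y^{\mathcal L}$. We consider the problem

$$\text{find } x\in\mathcal L \text{ such that } x>0. \tag{2}$$

Recall the arithmetic-geometric mean inequality

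$$\ln\det x\le n\ln\frac{\operatorname{tr}x}{n},\qquad x>0. \tag{3}$$

If (2) is feasible, we define

$$\Phi:=\min\{-\ln\det x\ :\ x\in\mathcal L,\ x>0,\ \operatorname{tr}x=n\}\ \ge 0,$$

and let $x^*$ be the minimizer. For problem (1), let $\Delta\ge1$ be an upper bound for the absolute values of the subdeterminants of $A$. By Hadamard's inequality we may take $\ln(n\Delta)=O(L)$.

**Lemma 2.1** *If $Ax=0$ has a solution $x\ge0$ with $x_j>0$, then it has a solution $z\ge0$ with $\operatorname{tr}z=1$ and $z_j\ge1/(n\Delta)$. If (1) is feasible, then $\Phi\le n\ln(n\Delta)$.*

**Proof:** Some extreme ray of the cone of nonnegative solutions has a positive $j$-th entry. By Cramer's rule it contains an integer vector with entries at most $\Delta$. Normalizing this vector gives $z$. For the second statement, add the $n$ vectors so obtained. □

An element $r\in E$ is *idempotent* if $r^2=r$. In $\mathbf R^n$ it is the indicator vector of a set of coordinates. For such $r$ and $\theta>-1$ we define the *rescaling*

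$$T_{r,\theta}\,x:=sxs,\qquad s=\mathbf 1+(\sqrt{1+\theta}-1)\,r.$$

In $\mathbf R^n$ it multiplies the selected coordinates by $1+\theta$. For problem (1), replacing $\mathcal L$ by $T_{r,\theta}\mathcal L$ therefore means dividing the selected columns of $A$ by $1+\theta$.

In general, $T=T_{r,\theta}$ multiplies the block $rxr$ by $1+\theta$, multiplies the two off-diagonal blocks by $\sqrt{1+\theta}$, and fixes the remaining block. So $T$ is self-adjoint, and $T$ and $T^{-1}$ preserve the relations $x\ge0$ and $x>0$. Moreover,

$$T\mathbf 1=\mathbf 1+\theta r,\qquad \operatorname{tr}Tx=\operatorname{tr}x+\theta\langle r,x\rangle,\qquad \det Tx=(1+\theta)^{\operatorname{tr}r}\det x. \tag{4}$$

If $x$ commutes with $r$, then $Tx=x+\theta rx$. If $\theta>0$, the eigenvalues of $T$ lie in $[1,1+\theta]$. Finally, $x\ge0$ implies $\|x\|\le\operatorname{tr}x$ and $0\le\langle r,x\rangle\le\operatorname{tr}x$.

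Projections and eigenvectors are assumed to be exact. Unless stated otherwise, operations are counted in the real number model.

## 3 The effect of one rescaling

We put

$$u:=\mathbf 1^{\mathcal L},\qquad f:=\|\mathbf 1-u\|^2\in[0,n].$$

Primes refer to the rescaled subspace $T\mathcal L$. Since $\mathbf 1-u$ is orthogonal to $\mathcal L$,

$$\|z-u\|^2=\|z-\mathbf 1\|^2-f,\qquad z\in\mathcal L. \tag{5}$$

**Lemma 3.1** *Let $T=T_{r,\theta}$ with $\theta>0$. Define $h\in\mathcal L$ by $u'=T(u+h)$, and let $g=(T-I)\mathbf 1-(T^2-I)u$. Then*

*(i) $\langle Tx,Th\rangle=\langle x,g\rangle$ for all $x\in\mathcal L$;*

*(ii) $\|Th\|\le\|g\|$;*

*(iii) $f'=\|\mathbf 1-Tu\|^2-\|Th\|^2$.*

**Proof:** For $x\in\mathcal L$ we have $\langle Tx,\mathbf 1-Tu-Th\rangle=0$. Hence

$$\langle Tx,Th\rangle=\langle x,T\mathbf 1-T^2u\rangle=\langle x,\mathbf 1-u+g\rangle=\langle x,g\rangle.$$

Taking $x=h$ and using $\|h\|\le\|Th\|$ gives (ii). Part (iii) holds because $\mathbf 1-Tu=(\mathbf 1-u')+Th$ is an orthogonal decomposition. □

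We call a nonzero idempotent $r$ *admissible* if it commutes with $u$ and $ru\le0$. In $\mathbf R^n$ this is a nonempty set of indices with $u_j\le0$. An admissible $r$ exists unless $u>0$. We use the notation

$$k:=\operatorname{tr}r\ge1,\qquad v:=-ru\ge0,\qquad \beta:=2\eta+\eta^2.$$

Except in Section 6 we assume $0<\eta\le\frac1{100}$. Then $\beta\le2.01\eta$ and $\ln(1+\eta)\ge0.995\eta$.

**Lemma 3.2** *Let $r$ be admissible and $T=T_{r,\eta}$. Then*

$$g=\eta r+\beta v,\qquad \|g\|^2\le2\eta^2k+\tfrac12\beta\|v\|^2,$$

*and*

$$f'-f\ge a-2\eta^2k,\qquad\text{where } a:=2\eta\operatorname{tr}v+\tfrac12\beta\|v\|^2.$$

**Proof:** We have $Tu=u-\eta v$ and $T^2u=u-\beta v$, which gives the formula for $g$. Hence $\|g\|^2\le2\eta^2k+2\beta^2\|v\|^2$, and $2\beta^2\le\beta/2$. Since $\langle u,v\rangle=-\|v\|^2$,

$$\|\mathbf 1-Tu\|^2=\|\mathbf 1-u+\eta v\|^2=f+2\eta\operatorname{tr}v+\beta\|v\|^2.$$

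Now apply parts (ii) and (iii) of Lemma 3.1. □

So $f$ increases, apart from an error of second order in $\eta$. Algorithm 1 repeats this step.

**Algorithm 1:** SIGN ALGORITHM$(\mathcal L,\eta)$

1. $u=\mathbf 1^{\mathcal L}$
2. **while** $u$ is not positive **do**
3. &emsp; choose an admissible $r$
4. &emsp; $\mathcal L=T_{r,\eta}\mathcal L$
5. &emsp; $u=\mathbf 1^{\mathcal L}$
6. **end**
7. **return** $u$, mapped back by the inverse rescalings

For $\kappa\ge1$, we call the choice in line 3 *$\kappa$-greedy* if always $\operatorname{tr}u^-\le\kappa\operatorname{tr}v$. Rule (S) selects all nonpositive eigenvalues, so it is $1$-greedy. Selecting one smallest eigenvalue is $n$-greedy.

## 4 Cuts generated by signs

Consider $N$ iterations of Algorithm 1. We attach the subscript $t=0,1,\dots$ to all quantities, and put

$$K:=\sum_{t<N}k_t\ge N,\qquad \tau:=\eta K,\qquad \nu_t:=\operatorname{tr}u_t^-.$$

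For problem (1), $K$ is the total number of column rescalings. Since $0\le f\le n$, Lemma 3.2 gives

$$\sum_{t<N}a_t\le n+2\eta\tau. \tag{6}$$

Let $z_0\in\mathcal L$ be nonzero with $z_0\ge0$, and let $z_{t+1}=T_tz_t$. The goal of this section is the following bound.

**Lemma 4.1** *If the choice of $r$ is $\kappa$-greedy, then*

$$\ln\frac{\operatorname{tr}z_N}{\operatorname{tr}z_0}\le13\sqrt{\kappa n\tau}+19\sqrt{\kappa\eta}\;\tau.$$

In $\mathbf R^n$ this is a cut. If $w_j$ denotes the accumulated scale of coordinate $j$, it bounds $\sum_jw_jx_j$ for all nonnegative solutions with $\sum_jx_j=1$. The trivial bound for the left-hand side is $\tau$, so the gain lies in the factor $\sqrt\eta$.

For the proof we divide the run into short pieces. Let $\ell=\lfloor1/(10\eta)\rfloor$. Then $0.09\le\eta\ell\le0.1$, and so

$$(1+\eta)^\ell\le e^{0.1}\le1.11,\qquad (1+2\beta)^\ell\le e^{0.402}\le1.5,\qquad \beta\ell\le0.201. \tag{7}$$

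A *window* is a range of times $s\le t\le s'$ with $s'-s\le\ell$. With it we associate the number

$$b:=\tfrac13\nu_s+\sum_{t=s}^{s'-1}\left(4.5\,a_t+3\eta^2k_t\right).$$

We carry the first projection of the window along by putting $y_s=u_s$ and $y_{t+1}=T_ty_t$. Then $d_t:=y_t-u_t$ belongs to $\mathcal L_t$, and

$$d_s=0,\qquad d_{t+1}=T_t(d_t-h_t). \tag{8}$$

The next lemma says that the solution of the least squares problem hardly moves when $b$ is small.

**Lemma 4.2** *One has $\|d_t\|^2\le b$ throughout the window.*

**Proof:** We omit the subscript $t$. By (8) and Lemma 3.1,

$$\|d_{t+1}\|^2\le(1+\beta)\|d\|^2-2\langle d,g\rangle+\|g\|^2.$$

We have $\langle r,d\rangle=\langle r,y\rangle+\operatorname{tr}v\ge\langle r,y\rangle$ and $-2\langle v,d\rangle\le\|v\|^2+\|d\|^2$. With Lemma 3.2 and $\frac32\beta\|v\|^2\le3a$ this gives

$$\|d_{t+1}\|^2\le(1+2\beta)\|d\|^2-2\eta\langle r,y\rangle+3a+2\eta^2k. \tag{9}$$

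Write $y=p-q$, where $p$ and $q$ are the images of $u_s^+$ and $u_s^-$ under the rescalings since time $s$. Both are nonnegative. By (4), each rescaling multiplies $\operatorname{tr}q$ by at most $1+\eta$. Therefore

$$-\langle r,y\rangle\le\langle r,q\rangle\le\operatorname{tr}q\le1.11\,\nu_s.$$

Starting from $d_s=0$, we iterate (9) at most $\ell$ times and use (7). This yields

$$\|d_t\|^2\le1.5\Big(0.222\,\nu_s+\sum_{i=s}^{s'-1}(3a_i+2\eta^2k_i)\Big)\le b. \qquad\square$$

In turn, a nonnegative solution can grow only as far as the least squares solution moves.

**Lemma 4.3** *One has $\operatorname{tr}z_{s'}\le\left(1+\frac43\sqrt b\right)\operatorname{tr}z_s$.*

**Proof:** Since $z_t\ge0$ and $v_t\ge0$, relation (4) gives

$$\operatorname{tr}z_{t+1}-\operatorname{tr}z_t=\eta\langle r_t,z_t\rangle\le\langle z_t,g_t\rangle.$$

By Lemma 3.1(i) and (8),

$$\langle z_t,g_t\rangle=\langle T_tz_t,T_td_t\rangle-\langle z_{t+1},d_{t+1}\rangle\le\langle z_t,d_t\rangle-\langle z_{t+1},d_{t+1}\rangle+\beta\|z_t\|\,\|d_t\|.$$

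We sum over the window. The first two terms on the right telescope, and $d_s=0$. Using $\|z_t\|\le\operatorname{tr}z_t\le1.11\operatorname{tr}z_s$ and Lemma 4.2, we obtain

$$\operatorname{tr}z_{s'}-\operatorname{tr}z_s\le1.11\,(1+\beta\ell)\sqrt b\,\operatorname{tr}z_s\le\tfrac43\sqrt b\,\operatorname{tr}z_s. \qquad\square$$

**Proof of Lemma 4.1:** If $\tau<2$, the trivial bound $\eta N\le\tau\le\sqrt{2\tau}$ suffices. So let $\tau\ge2$.

The greedy choice gives $\nu_t\le\kappa a_t/(2\eta)$. By averaging over the residues modulo $\ell$, there is an $o\in\{0,\dots,\ell-1\}$ such that

$$\sum_{t<N,\ t\equiv o}\nu_t\le\frac{\kappa}{2\eta\ell}\sum_{t<N}a_t\le\frac{\kappa}{0.18}\sum_{t<N}a_t.$$

Use the windows that start at the times $o,o+\ell,\dots$ below $N$. Their number is at most $N/\ell+1\le\tau/0.09+1\le12\tau$. By (6), their values $b$ satisfy

$$\sum b\le(1.86\kappa+4.5)(n+2\eta\tau)+3\eta\tau\le\kappa(7n+16\eta\tau).$$

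The iterations before time $o$ increase $\ln\operatorname{tr}z$ by at most $0.1$. Lemma 4.3 and the Cauchy-Schwarz inequality now give

$$\ln\frac{\operatorname{tr}z_N}{\operatorname{tr}z_0}\le0.1+\tfrac43\sqrt{12\tau\kappa(7n+16\eta\tau)}\le0.1+12.3\sqrt{\kappa n\tau}+18.5\sqrt{\kappa\eta}\;\tau.$$

This implies the lemma. □

## 5 Complexity of the Sign Algorithm

**Theorem 5.1** *Let (2) be feasible, let the choice of $r$ be $\kappa$-greedy, and let $\eta\le1/(1600\kappa n^2)$. Then Algorithm 1 stops with a solution of (2), and*

$$K\le\frac{4\Phi+625\,\kappa n^3}{\eta}.$$

*In particular, rule (S) with $\eta=1/(1600n^2)$ needs $O(n^2\Phi+n^5)$ iterations.*

**Proof:** Take $z_0=x^*$ and consider any $N$ iterations. By (4) we have $\ln\det z_N\ge-\Phi+0.995\tau$. By (3) and Lemma 4.1,

$$\ln\det z_N\le13\sqrt{\kappa n^3\tau}+19n\sqrt{\kappa\eta}\;\tau\le13\sqrt{\kappa n^3\tau}+0.475\tau.$$

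Hence

$$0.52\,\tau\le\Phi+13\sqrt{\kappa n^3\tau}\le\Phi+0.26\,\tau+162.5\,\kappa n^3. \tag{10}$$

So $\tau\le4\Phi+625\kappa n^3$. Since $N\le K=\tau/\eta$, the algorithm stops. □

The same rule also deals with infeasible linear systems.

**Theorem 5.2** *Apply rule (S) to problem (1) with $\eta=1/(1600n^2)$, and let*

$$K^*:=1600n^2\left(4n\ln(n\Delta)+625n^3\right)=O(n^3L+n^5).$$

*If the rule stops, it yields a solution of (1). If $K$ exceeds $K^*$, then (1) is infeasible, and every index $j$ that has been rescaled most often satisfies $x_j=0$ for all $x\ge0$ with $Ax=0$.*

**Proof:** Let $j$ be such an index. Its scale satisfies $n\ln w_j\ge K\ln(1+\eta)\ge0.995\tau$. Suppose that some nonnegative solution has $x_j>0$, and take $z_0$ from Lemma 2.1. Then $\operatorname{tr}z_N\ge w_j/(n\Delta)$. Lemma 4.1 now gives (10) with $\kappa=1$ and with $n\ln(n\Delta)$ in place of $\Phi$. Hence $K\le K^*$. □

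All scales are powers of the rational number $1+\eta$, with exponents at most $K^*+1$. Each projection can therefore be computed exactly in polynomial time, and (S) is polynomial in the Turing model as well.

Deleting the column $j$ of Theorem 5.2 and restarting gives a nonnegative solution of maximum support after at most $n$ runs. Applied to the matrix $[A,\,-c]$, this solves a general system $Ax=c$, $x\ge0$.

## 6 A cycling example

The step size cannot be independent of $n$. In particular, halving the columns, as in Chubanov's Main Algorithm, does not work.

**Theorem 6.1** *Let $0<\eta\le1$, $p=\lceil768/\eta^2\rceil$ and $n=2p+2$. There is a subspace of $\mathbf R^n$ that contains a positive vector and on which rule (S) cycles with period two.*

**Proof:** Put $\lambda=1+\eta$ and $\gamma_0=\eta/16$, so that $3/p\le\gamma_0^2$. For $0\le\gamma\le\gamma_0$ define

$$\alpha=\frac{\gamma+3/p}{\lambda-(\lambda+1)\gamma},\qquad \varphi(\gamma)=\gamma(1-\gamma)-\alpha(1+\alpha)-\frac6p.$$

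The denominator is at least $1+13\gamma_0$, so $\alpha>0$ and $\varphi(0)<0$. At $\gamma=\gamma_0$ we have

$$\alpha\le\frac{\gamma_0}{1+13\gamma_0}+\gamma_0^2\le\gamma_0-6\gamma_0^2,$$

because $\gamma_0\le\frac1{16}$. Hence $\varphi(\gamma_0)\ge2\gamma_0^2>0$. Fix a root $\gamma\in(0,\gamma_0)$ of $\varphi$.

Split $\mathbf R^n$ into two halves of length $p+1$, and define $M(x;y)=(y;\lambda x)$. Then $M^2=\lambda I$. Let

$$u=(0,-\alpha,\dots,-\alpha\,;\ 3,\gamma,\dots,\gamma).$$

Direct computation gives

$$\langle\mathbf 1-u,u\rangle=p\,\varphi(\gamma)=0,\qquad \langle\mathbf 1-u,Mu\rangle=3+p\left[(1+\alpha)\gamma-\lambda(1-\gamma)\alpha\right]=0.$$

A vector $z=(c;\sqrt\lambda\,c)$ satisfies $Mz=\sqrt\lambda\,z$. In $\langle\mathbf 1-u,z\rangle$ the coefficient of $c_1$ is $1-2\sqrt\lambda<0$, and the other coefficients are $1+\alpha+\sqrt\lambda(1-\gamma)>0$. So we can choose $c>0$ with $\langle\mathbf 1-u,z\rangle=0$.

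Let $\mathcal L$ be the span of $u$, $Mu$ and $z$. Then $z>0$, $M\mathcal L=\mathcal L$ and $\mathbf 1^{\mathcal L}=u$. Rule (S) multiplies exactly the first half by $\lambda$. This map is $M$ followed by the interchange of the two halves, so the new subspace is $\mathcal L$ with its halves interchanged. The next iteration therefore multiplies exactly the second half by $\lambda$, which restores $\mathcal L$. □

## 7 Arbitrary violated constraints

In the perceptron algorithm any violated constraint may be used. We obtain the same freedom by adding one redundant variable. Elements of $\mathbf R\times E$ are written as $x=(x_0,\bar x)$, and we replace $\mathcal L$ by

$$\hat{\mathcal L}:=\{(32\operatorname{tr}\bar x,\ \bar x)\ :\ \bar x\in\mathcal L\}.$$

For problem (1) this adds the equation $x_0=32\sum_jx_j$. In this section and the next, the subscript $0$ refers to the new coordinate. The symbols $n$ and $\Phi$ still refer to the original problem, which we assume to be feasible.

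For an element $z=(1,\bar z)$ of the current subspace with $\bar z>0$, we define

$$\zeta:=\operatorname{tr}\bar z,\qquad \Lambda:=\|z-u\|^2+\zeta.$$

We start with $\bar z=x^*/(32n)$. With $\delta=\frac1{32}$ we then have $\zeta=\delta$ and $\|z-\mathbf 1\|^2\le n-2\delta+\delta^2$. Every $x\in\hat{\mathcal L}$ satisfies

$$\|x-\mathbf 1\|^2\ge(x_0-1)^2+n-2\delta x_0\ge n-2\delta-\delta^2.$$

So (5) gives $\|z-u\|^2\le2\delta^2$, and initially

$$\Lambda<\tfrac1{30},\qquad \ln\det\bar z=-\Phi-n\ln(32n). \tag{11}$$

**Lemma 7.1** *Let $\Lambda\le\frac1{15}$. Then $u_0>0$. If $r$ is admissible and $z'=T_{r,\eta}z$, then $z'_0=1$, $\zeta'\ge\zeta$ and*

$$\Lambda'\le\Lambda+2\eta^2k-2\eta\operatorname{tr}v.$$

**Proof:** Since $|u_0-1|\le\sqrt\Lambda<1$, we have $u_0>0$. Hence $r_0=0$ and $z_0'=1$. The block description of $T$ and the inequality $\bar z^2\le\zeta\bar z$ give

$$\|z'\|^2-\|z\|^2=\beta\|rzr\|^2+2\eta\|rz(\mathbf 1-r)\|^2\le\beta\langle r,z^2\rangle\le\beta\zeta\langle r,z\rangle\le\eta\langle r,z\rangle.$$

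By (4), $\zeta'-\zeta=\eta\langle r,z\rangle\ge0$. It follows that $\|z-\mathbf 1\|^2+\zeta$ does not increase. By (5) we get $\Lambda'-\Lambda\le f-f'$, and Lemma 3.2 completes the proof. □

**Theorem 7.2** *Let (2) be feasible and $\eta\le1/(100(\Phi+n))$. Apply Algorithm 1 to $\hat{\mathcal L}$, with arbitrary admissible choices of $r$. Then it stops with $K\le1.01(\Phi+n)/\eta$.*

**Proof:** We show by induction that $\Lambda\le\frac1{15}$ at all times. Suppose this holds up to the current time. By (3), (4) and (11),

$$-\Phi-n\ln(32n)+K\ln(1+\eta)=\ln\det\bar z\le-n\ln(15n).$$

As $\ln(32/15)<1$, this gives $K\le1.01(\Phi+n)/\eta$. One more iteration increases $K$ by at most $n$. By Lemma 7.1 and (11), after that iteration

$$\Lambda\le\tfrac1{30}+2\eta^2(K+n)\le\tfrac1{30}+0.0202+0.0002<\tfrac1{15}.$$

So the bound on $K$ holds at all times, and the algorithm stops. □

For a feasible problem (1) we may use the bound on $\Phi$ from Lemma 2.1 to choose $\eta$. Then $O(n^2L^2)$ iterations suffice, even if in each iteration an adversary reveals just one violated index.

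## 8 A sign rule with a larger step

In Section 7 the step had to be small because the errors $2\eta^2k$ accumulate in $\Lambda$. We now remove them by slowly rescaling the extra variable.

**Algorithm 2:** SIGN ALGORITHM WITH EXTRA VARIABLE$(\mathcal L)$

1. $\mathcal L=\hat{\mathcal L}$; $\eta=1/(2000n)$; $u=\mathbf 1^{\mathcal L}$
2. **while** $u$ is not positive **do**
3. &emsp; let $r$ select all nonpositive eigenvalues of $u$; $k=\operatorname{tr}r$
4. &emsp; $\mathcal L=T_{r,\eta}\mathcal L$
5. &emsp; multiply coordinate $0$ of $\mathcal L$ by $1+\varepsilon$, where $\varepsilon=900\eta^2k$
6. &emsp; $u=\mathbf 1^{\mathcal L}$
7. **end**
8. **return** $\bar u$, mapped back by the inverse rescalings

In line 5 we replace $z$ by $(1,\bar z/(1+\varepsilon))$, which belongs to the new subspace. The orthogonality of $\mathbf 1-u$ to $z$ and to $u$ gives

$$u_0-1=\zeta-\langle\bar z,\bar u\rangle,\qquad \operatorname{tr}\bar u=\|\bar u\|^2+u_0(u_0-1). \tag{12}$$

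We also have $\|\bar u\|\le\zeta+\sqrt\Lambda$.

**Lemma 8.1** *If $\Lambda\le\frac1{15}$ before line 5 and $\varepsilon\le\frac1{100}$, then line 5 gives $\Lambda'\le\Lambda-\frac13\varepsilon\zeta+3\varepsilon^2$.*

**Proof:** Let $u$ be the projection onto the subspace just before line 5. Then $|u_0-1|\le0.26$ and $\|\bar u\|\le0.325$. We apply Lemma 3.1 with the idempotent $(1,0)$ and $\theta=\varepsilon$. The only nonzero entry of $g$ is $\varepsilon-(2\varepsilon+\varepsilon^2)u_0$, so $\|g\|^2\le3\varepsilon^2$. Using $u_0(u_0-1)\ge u_0-1$ and (12), we get

$$f'-f\ge2\varepsilon u_0(u_0-1)-3\varepsilon^2\ge2\varepsilon\zeta(1-\|\bar u\|)-3\varepsilon^2.$$

The quantity $\|z-\mathbf 1\|^2$ increases by at most $2\varepsilon\zeta$. By (5), $\|z-u\|^2$ therefore increases by at most $0.65\,\varepsilon\zeta+3\varepsilon^2$. Finally, $\zeta$ decreases by $\varepsilon\zeta/(1+\varepsilon)\ge0.99\,\varepsilon\zeta$. □

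If $\zeta$ is too small for this lemma to help, there is a large violation instead.

**Lemma 8.2** *If $\frac1{20}\le\Lambda\le\frac1{15}$ and $\zeta\le\frac1{100}$, then $\operatorname{tr}u^-\ge\frac1{20}$.*

**Proof:** We have $\|\bar u\|\le0.27$, so (12) gives $|u_0-1|\le0.013$. Since $\|z-u\|^2\ge0.04$, it follows that $\|\bar u-\bar z\|\ge0.199$, whence $\|\bar u\|\ge0.189$. Using (12) again,

$$2\operatorname{tr}\bar u^-=\operatorname{tr}(\bar u^++\bar u^-)-\operatorname{tr}\bar u\ge\|\bar u\|-\|\bar u\|^2-0.014\ge0.1. \qquad\square$$

**Theorem 8.3** *If (2) is feasible, then Algorithm 2 stops with $K\le4000\,n(\Phi+n)$.*

**Proof:** We claim that $\Lambda\le\frac1{16}$ at the start of each iteration. Initially this holds by (11). If it holds at the start of an iteration, then $\Lambda\le\frac1{15}$ after line 4, so Lemmas 7.1 and 8.1 both apply. Since $3\varepsilon^2\le\eta^2k$ and line 4 does not decrease $\zeta$, the change of $\Lambda$ in the iteration is at most

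$$3\eta^2k-2\eta\operatorname{tr}u^--300\,\zeta\eta^2k,$$

where $u$ and $\zeta$ are taken at its start. There are three cases.

- If $\Lambda<\frac1{20}$, the increase is at most $3\eta^2n<10^{-6}$.
- If $\zeta\ge\frac1{100}$, the last term outweighs the first.
- Otherwise Lemma 8.2 gives $2\eta\operatorname{tr}u^-\ge0.1\eta\ge3\eta^2k$.

This proves the claim. Each iteration increases $\ln\det\bar z$ by

$$k\ln(1+\eta)-n\ln(1+\varepsilon)\ge(0.995-0.45)\,\eta k\ge\tfrac12\eta k.$$

By (3) we always have $\ln\det\bar z\le-n\ln(16n)$. Comparison with (11) gives $\frac12\eta K\le\Phi+n\ln2$. □

For problem (1), rescaling a column changes $AA^T$ by a matrix of rank one. So $(AA^T)^{-1}$ can be updated in $O(m^2)$ operations, and a projection costs $O(mn)$ operations. Hence Algorithm 2 needs $O(mn^3L)$ operations. Signs alone thus suffice to match the bound $O(n^4L)$ of [3].

## 9 Using a ratio test

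If the values of the projection may be used, we can take steps of constant size, still without a BP. Algorithm 3 keeps an auxiliary element $y$ with $-\frac12\mathbf 1\le y\le\frac12\mathbf 1$, which records the changes of scale that have been postponed.

**Algorithm 3:** RATIO TEST ALGORITHM$(\mathcal L)$

1. $y=0$; $u=\mathbf 1^{\mathcal L}$
2. **while** $u$ is not positive **do**
3. &emsp; $h=\frac12(\mathbf 1-2y-u)$
4. &emsp; $y=y+\alpha h$, with the largest $\alpha\in[0,1]$ such that $-\frac12\mathbf 1\le y+\alpha h\le\frac12\mathbf 1$
5. &emsp; choose an idempotent $r$ with $\operatorname{tr}r=1$ and $yr=\theta r$, where $\theta=\pm\frac12$
6. &emsp; $\mathcal L=T_{r,\theta}\mathcal L$; $y=y-\theta r$
7. &emsp; $u=(\mathbf 1-2y)^{\mathcal L}$
8. **end**
9. **return** $u$, mapped back by the inverse rescalings

Line 5 is always possible. If $\alpha<1$, this follows from the maximality of $\alpha$. If $\alpha=1$, the new $y$ equals $\frac12(\mathbf 1-u)$, and it has an eigenvalue $\ge\frac12$ because $u$ is not positive. For problem (1), each iteration multiplies one column of $A$ by $\frac23$ or by $2$.

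**Theorem 9.1** *If (2) is feasible, then Algorithm 3 stops after at most $18\Phi$ iterations. Problem (1) is solved, or shown to be infeasible, in $O(mn^2\ln(n\Delta))=O(mn^2L)$ arithmetic operations.*

**Proof:** Let $z$ be the image of $x^*$ under the rescalings made so far. We claim that

$$\langle z,\mathbf 1+y\rangle=n \tag{13}$$

at all times. This holds initially. Line 4 preserves it, because $h$ is orthogonal to $\mathcal L$. Line 6 preserves it, because $T_{r,\theta}$ is self-adjoint and $T_{r,\theta}(\mathbf 1+y-\theta r)=\mathbf 1+y$.

Consider the potential

$$\Psi:=\ln\det z+\operatorname{tr}y-\|y\|^2,$$

which starts at $-\Phi$. For $|\xi|\le\frac12$ one has $\xi-\xi^2\le\ln(1+\xi)$. Hence $\Psi\le\ln\det z+\ln\det(\mathbf 1+y)$. Applying (3) to $z^{1/2}(\mathbf 1+y)z^{1/2}$ and using (13), we obtain $\Psi\le0$.

Since $\langle\mathbf 1-2y,h\rangle=2\|h\|^2$, line 4 changes $\Psi$ by $(2\alpha-\alpha^2)\|h\|^2\ge0$. Line 6 increases $\Psi$ by

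$$\ln(1+\theta)-\theta+\theta^2\ \ge\ \min\left\{\ln\tfrac32-\tfrac14,\ \tfrac34-\ln2\right\}>\tfrac1{18}.$$

This proves the iteration bound.

For problem (1), the initial inverse costs $O(m^2n)$ operations and each iteration costs $O(mn)$. By Lemma 2.1, the problem is infeasible if more than $18n\ln(n\Delta)$ iterations occur. □

## 10 Conclusions

The polynomiality of Chubanov's method does not depend on a procedure that certifies cuts. Rescaling the violated columns by a small fixed factor is enough, and this remains true for semidefinite systems. With a ratio test, one projection per rescaling suffices.

Three points remain open. Rule (S) is polynomial for $\eta$ of order $n^{-2}$ and can cycle for $\eta$ of order $n^{-1/2}$, and we do not know where the threshold lies. We also do not know whether the step in Theorem 7.2 can be made independent of $\Phi$. Finally, the constants have not been optimized and we have made no computational experiments. Of the methods above, Algorithm 3 is the natural one to test.
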